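# A SHORT PROOF OF THE SEMI-LOCAL CONVERGENCE THEOREM OF ARGYROS AND REN FOR HALLEY'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Ren proved that Halley's method converges in Banach spaces when the second Fréchet derivative is centered Lipschitz at the starting point and the initial data satisfy several scalar conditions. We give a short proof of their semi-local theorem, with the same radii and error estimate. The induction carries one inequality, which compares the Newton and Halley corrections with the distance to the boundary of a ball. The argument also shows that two of the scalar conditions can be omitted, and it sharpens the error estimate.

**MSC 2000.** 65J15, 65H10, 47H17.

**Keywords.** Halley's method, semi-local convergence, centered Lipschitz condition, Newton-like method, Banach space.

## 1. INTRODUCTION

Let $X$ and $Y$ be Banach spaces, let $D\subset X$ be open and convex, and let $F:D\to Y$ be twice continuously Fréchet differentiable. Halley's method seeks a solution $x^\star$ of

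$$F(x)=0 \tag{1.1}$$

through the iteration

$$x_{n+1}=x_n-(I-L_F(x_n))^{-1}F'(x_n)^{-1}F(x_n),\qquad n\ge0, \tag{1.2}$$

with $L_F(x)=\frac12F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. A semi-local theorem derives the existence of $x^\star$ and the convergence of (1.2) from data near $x_0$. Results of this type can be found in [1–7]. Many of them compare the values of $F''$ at two variable points, through a Lipschitz or a majorant condition [4, 5]. Here one of the two points is always $x_0$. For constants $\eta>0$, $\beta\ge0$ and $L>0$, the assumptions are

$(C_1)$ $x_0\in D$ and $F'(x_0)$ has a bounded inverse;

$(C_2)$ $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;

$(C_3)$ $\|F'(x_0)^{-1}F''(x_0)\|\le\beta$;

$(C_4)$ $\|F'(x_0)^{-1}[F''(x)-F''(x_0)]\|\le L\|x-x_0\|$ for all $x\in D$.

Xu and Ling [6] studied this setting. Argyros and Ren [2] gave a counterexample to the theorem of [6] and replaced it by the result below. We write $U(x,r)$ for an open ball and $\overline U(x,r)$ for its closure. We put

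$$R=\frac{2}{\beta+\sqrt{\beta^2+4L}},\qquad \eta_0=\frac{\eta}{1-\frac12\beta\eta}\quad(\text{when }\beta\eta<2),$$

so that $LR^2+\beta R=1$, and

$$\phi(t)=2t^2[1-(Lt+\beta)t]^2-2t[1-(Lt+\beta)t]\eta_0-(Lt+\beta)\eta_0^2(t-\eta_0).$$

**Theorem 1** ([2, Theorem 3]). *Assume $(C_1)$–$(C_4)$, $\overline U(x_0,R)\subset D$ and $\eta<R/(1+\frac12\beta R)$. Assume that $\phi$ vanishes somewhere in $(\eta_0,R)$, let $R_0$ be its least zero there, and put $\alpha=(LR_0+\beta)R_0$. Assume finally that*

$$(LR_0+\beta)\eta_0^2\le4R_0^2\beta(1-\alpha)^2,\qquad (LR_0+\beta)\eta_0^2<2R_0(1-\alpha)^2. \tag{1.3}$$

*Then all iterates (1.2) exist and lie in $U(x_0,R_0)$. They converge to a point $x^\star\in\overline U(x_0,R_0)$, which is the unique solution of (1.1) in $\overline U(x_0,R)$. For $n\ge1$,*

$$\|x_{n+2}-x_{n+1}\|\le\frac{(LR_0+\beta)\|x_{n+1}-x_n\|^2}{(1-\alpha)\Big[1-\frac{(LR_0+\beta)\|x_{n+1}-x_n\|^2}{2R_0(1-\alpha)^2}\Big]}\le b\|x_{n+1}-x_n\|, \tag{1.4}$$

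*where*

$$b=\frac{2R_0(1-\alpha)(LR_0+\beta)\eta_0}{2R_0(1-\alpha)^2-(LR_0+\beta)\eta_0^2}=1-\frac{\eta_0}{R_0}.$$

The equality of the two expressions for $b$ is a rearrangement of $\phi(R_0)=0$.

The only earlier proof of Theorem 1 known to us is the one in [2]. It carries seven estimates through an induction and inverts $F'(x_n)$ and $I-L_F(x_n)$ separately. The second inversion produces the square bracket in (1.4), and with it the sextic polynomial $\phi$. The first inequality in (1.3) is used to bound the residual $F(x_{n+1})$.

Our induction hypothesis says only that the Newton and Halley corrections are shorter than a fixed fraction of the distance from $x_n$ to the boundary of the ball. This simplifies the argument in two ways.

- The product $F'(x_n)(I-L_F(x_n))$ satisfies the same perturbation bound as $F'(x_n)$. One chain of inequalities therefore controls both corrections, and $\phi$ plays no part in the convergence proof.
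- The distance to the boundary enters the bounds for the two terms of the residual with opposite signs and cancels. Hence no extra condition is needed to bound the residual.

The algebraic ingredients are known. Writing (1.2) as two linear equations is classical for this method, which is also called the method of tangent hyperbolas [7]. Roubal and Valdman use that form, with a perturbation bound like (2.9), in the proof of [5, Theorem 4.1]. They work with a Lipschitz second derivative and two majorizing sequences. The residual identity (2.6) is used in [2] and in [4, Lemma 9], where it is attributed to Han and Wang. Comparing a step with the room left in a ball is familiar from the local contraction principle. What we add is the use of the single hypothesis (2.4) to obtain the two simplifications above.

Section 2 proves a slightly stronger theorem and deduces Theorem 1 from it. Section 3 compares the two theorems on examples. The separate local result [2, Theorem 5] is not treated here.

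## 2. SEMI-LOCAL CONVERGENCE ANALYSIS

We use only Taylor's formula, the mean value inequality and the Banach lemma. The last states that if $\|I-A\|\le q<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-q)$.

For $r>0$ put

$$M=Lr+\beta,\qquad \alpha=Mr.$$

Our convergence criterion is

$$\beta\eta<2\quad\text{and}\quad\eta_0<(1-\alpha)r. \tag{2.1}$$

It forces $0<\alpha<1$, and hence $r<R$.

**Theorem 2.** *Assume $(C_1)$–$(C_4)$ and $\overline U(x_0,R)\subset D$, and let $r>0$ satisfy (2.1). Then all iterates (1.2) exist and lie in $U(x_0,r)$. They converge to a point $x^\star\in\overline U(x_0,r)$, which is the unique solution of (1.1) in $\overline U(x_0,R)$. Moreover, $\|x_1-x_0\|\le\eta_0$ and, for $n\ge0$,*

$$\|x_{n+2}-x_{n+1}\|\le\frac{M}{1-\alpha}\|x_{n+1}-x_n\|^2\le\alpha\|x_{n+1}-x_n\|. \tag{2.2}$$

*Proof.* Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the zeros nor the iterates, so we may assume $F'(x_0)=I$. Let $x\in D$ and $t=\|x-x_0\|$. Conditions $(C_3)$ and $(C_4)$ give $\|F''(x)\|\le\beta+Lt$, and integration gives $\|I-F'(x)\|\le\beta t+\frac12Lt^2$. Thus, on $U(x_0,r)$,

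$$\|F''(x)\|\le M,\qquad\|I-F'(x)\|\le M\|x-x_0\|\le\alpha,\qquad\|F'(x)^{-1}\|\le\frac1{1-\alpha}. \tag{2.3}$$

Write

$$u_n=F'(x_n)^{-1}F(x_n),\qquad A_n=F'(x_n)-\tfrac12F''(x_n)u_n,\qquad\sigma_n=r-\|x_n-x_0\|.$$

Since $A_n=F'(x_n)(I-L_F(x_n))$, the iteration (1.2) reads $x_{n+1}=x_n+h_n$ with $h_n=-A_n^{-1}F(x_n)$. We prove by induction that $u_n$ and $h_n$ are defined and that

$$\max\{\|u_n\|,\|h_n\|\}<(1-\alpha)\sigma_n. \tag{2.4}$$

For $n=0$ we have $\|u_0\|\le\eta\le\eta_0$ and $\|I-A_0\|\le\frac12\beta\eta<1$. Hence $h_0$ is defined, $\|h_0\|\le\eta_0$, and (2.4) follows from (2.1).

Assume (2.4) for some $n$. Then

$$\sigma_{n+1}\ge\sigma_n-\|h_n\|>\alpha\sigma_n>0, \tag{2.5}$$

so the segment from $x_n$ to $x_{n+1}$ lies in $U(x_0,r)$. The definition of $h_n$ gives $F(x_n)+F'(x_n)h_n=\frac12F''(x_n)(u_n,h_n)$, or equivalently $u_n+h_n=L_F(x_n)h_n$. Taylor's formula therefore yields

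$$F(x_{n+1})=\tfrac12F''(x_n)\big(L_F(x_n)h_n,h_n\big)+\int_0^1(1-\theta)\big[F''(x_n+\theta h_n)-F''(x_n)\big](h_n,h_n)\,d\theta. \tag{2.6}$$

By (2.3), (2.4) and $Mr<1$,

$$\|L_F(x_n)\|\le\frac{M\|u_n\|}{2(1-\alpha)}\le M\sigma_n\le\frac{\sigma_n}{r}.$$

By $(C_4)$, used at both points, and $Lr\le M$,

$$\|F''(x_n+\theta h_n)-F''(x_n)\|\le Lr+L(r-\sigma_n)\le M\Big(2-\frac{\sigma_n}{r}\Big).$$

When these bounds are inserted in (2.6), $\sigma_n$ cancels:

$$\|F(x_{n+1})\|\le\frac M2\Big(\frac{\sigma_n}{r}+2-\frac{\sigma_n}{r}\Big)\|h_n\|^2=M\|h_n\|^2. \tag{2.7}$$

Using (2.4), $M\sigma_n\le\alpha$ and (2.5), we obtain

$$\frac{\|F(x_{n+1})\|}{1-\alpha}\le\frac{M\|h_n\|^2}{1-\alpha}\le\alpha\|h_n\|<(1-\alpha)\sigma_{n+1}. \tag{2.8}$$

By (2.3), $u_{n+1}$ is defined and its norm is at most the first member of (2.8). In particular $\|u_{n+1}\|<\sigma_{n+1}$, so

$$\|I-A_{n+1}\|\le M\|x_{n+1}-x_0\|+\tfrac12M\|u_{n+1}\|\le Mr=\alpha. \tag{2.9}$$

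By the Banach lemma, $h_{n+1}$ is defined and its norm is also at most the first member of (2.8). Thus (2.8) completes the induction and proves (2.2).

It follows that $\|h_n\|\le\alpha^n\eta_0$, so $x_n$ converges to some $x^\star\in\overline U(x_0,r)$. By (2.7), $F(x^\star)=0$. Finally, on the convex set $\overline U(x_0,R)$,

$$\|I-F'(x)\|\le\beta R+\tfrac12LR^2=1-\tfrac12LR^2<1.$$

The map $x\mapsto x-F(x)$ therefore has Lipschitz constant less than $1$ on this set, and so has at most one fixed point in it. □

*Proof of Theorem 1.* The bound on $\eta$ implies $\beta\eta<2$. Take $r=R_0$. Then $\alpha<1$ because $r<R$, and the equation $\phi(r)=0$ reads

$$2r(1-\alpha)\big[(1-\alpha)r-\eta_0\big]=M\eta_0^2(r-\eta_0).$$

The right side is positive, so (2.1) holds. Theorem 2 now gives every assertion except (1.4).

Put $c=M/(2r(1-\alpha)^2)$. By (2.1), $c\eta_0^2<\alpha/2<1$. Since $\|h_n\|\le\eta_0$, estimate (2.2) gives

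$$\|h_{n+1}\|\le\frac{M\|h_n\|^2}{(1-\alpha)(1-c\|h_n\|^2)}\le\frac{M\eta_0}{(1-\alpha)(1-c\eta_0^2)}\|h_n\|=b\|h_n\|.$$

This is (1.4), and it holds for $n=0$ as well. □

**Remark 3.** (a) We used neither inequality in (1.3), nor the minimality of $R_0$. The uniqueness argument in [2] is written for $\overline U(x_0,R_0)$. The one above covers the whole ball $\overline U(x_0,R)$ named in the statement.

(b) The criterion can be tested without finding a zero of $\phi$. Let $S=\sqrt{\beta^2+3L}$. For $r>0$, the function $(1-\alpha)r=r-\beta r^2-Lr^3$ is largest at $r=1/(\beta+S)$. Hence some $r>0$ satisfies (2.1) exactly when

$$\beta\eta<2\quad\text{and}\quad\eta_0<\frac{\beta+2S}{3(\beta+S)^2}.$$

## 3. NUMERICAL EXAMPLES

The first example compares the conclusions of the two theorems. The second shows that the hypotheses of Theorem 2 are strictly weaker.

**Example 4.** As in [2, Example 7], take $F(x)=x^3-2.25x^2+3x-1.585$, $D=(0,3)$ and $x_0=1$. The constants are $\eta=0.11$, $\beta=1$ and $L=4$. Thus $\eta_0=0.1164\ldots$ and $R=0.3903\ldots$, and $\overline U(x_0,R)\subset D$.

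For $r=0.16$ we find $\alpha=0.2624$ and $(1-\alpha)r=0.118016>\eta_0$. By Theorem 2, the iterates stay within $0.16$ of $x_0$, and each step is at most $0.2624$ times as long as the preceding one. The corresponding constants in Theorem 1 are $R_0=0.1698\ldots$ and $b=0.3148\ldots$. □

**Example 5.** Take $F(x)=\frac16x^3+x-\frac38$, $D=\mathbb R$ and $x_0=0$. Conditions $(C_1)$–$(C_4)$ hold with $\eta=\frac38$, $\beta=0$ and $L=1$. For $r=0.6$ we have $(1-\alpha)r=0.384>\frac38=\eta_0$, so Theorem 2 applies.

The hypotheses of Theorem 1 fail at this starting point for every choice of the constants. Indeed, $(C_2)$ and $(C_4)$ require $\eta\ge\frac38$ and $L\ge1$. If the hypotheses held, then (2.1) would hold with $r=R_0$, so that

$$\beta R_0^2<R_0-R_0^3-\tfrac38\le\tfrac{2}{3\sqrt3}-\tfrac38<0.01.$$

The right side of the first inequality in (1.3) would then be less than $0.04$. Its left side is at least $R_0\eta_0^2>(\frac38)^3>0.05$, a contradiction. □
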